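\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\rr}{\mathbf{r}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short derivation of Polyakov's necessary conditions for geometric movement primitives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The speed of a drawing movement can be predicted from the geometry of its path or from a requirement of maximal smoothness. Polyakov derived equations obeyed by the paths for which the two predictions agree. Suppose that a $2n$ times differentiable path $\rr(\sigma)$ is drawn in a given time, and that a constant rate $\dot\sigma$ minimizes the integrated square of the $n$-th time derivative of position. Then $\rr'\cdot\rr^{(2n)}=0$, and an explicit first integral of this equation is constant. The original derivation rests on a chain-rule expansion of order $n$, the Euler--Poisson equation with a multiplier, and an alternating binomial identity. Here the result is proved, for every order and dimension, without any of the three. The $n$-th time derivative is kept as a product of $n$ equal operators, and the product rule yields the first integral directly, one term for each factor. The constancy of the first integral needs only $2n-1$ continuous derivatives.
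\end{abstract}

\section*{Introduction}

Two kinds of models describe how hand speed depends on the shape being drawn. The first kind is geometric. Lacquaniti, Terzuolo and Viviani related speed to curvature by the two-thirds power law \cite{LTV}. Pollick and Sapiro \cite{PS} and Handzel and Flash \cite{HF} recognized this law as motion at constant equi-affine speed. The second kind is variational. Flash and Hogan modeled hand trajectories as minimizers of the integrated squared jerk \cite{FH}. Todorov and Jordan minimized the same cost along a prescribed path \cite{TJ}, and Richardson and Flash studied costs with derivatives of any order \cite{RF}.

Polyakov and coauthors asked along which paths the two kinds of models agree, and found a necessary condition for the jerk cost \cite{PSDAF}. Polyakov then extended it to every order of smoothness, every dimension and every geometric measurement of the path \cite[Proposition~1]{P}. He proposed such paths as candidates for geometric movement primitives. His proof fills two appendices. He also reports a shorter argument by Meirovitch for the jerk cost in the plane, which gives the orthogonality equation but does not produce its first integral directly \cite[equation~(22)]{P}.

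Here I give a short proof of Polyakov's proposition. It uses the product rule and integration by parts, and it cites no result from the calculus of variations. The complete proof is in Appendix~\ref{app}. The Discussion compares it with earlier arguments.

\subsection*{Prerequisites for the mathematical problem}

Fix integers $n,L\ge1$ and numbers $\Sigma,T>0$. A \emph{path} is an $n$ times differentiable map $\rr:[0,\Sigma]\to\mathbb{R}^L$. Its parameter $\sigma$ may be Euclidean length, equi-affine arc or any other measurement. A \emph{timing} is an $n$ times differentiable increasing bijection $t\mapsto\sigma(t)$ from $[0,T]$ onto $[0,\Sigma]$.\footnote{A decreasing measurement reduces to this case by $\sigma\mapsto-\sigma$, which preserves equations \eqref{eq:first} and \eqref{eq:orth} below.} The cost of a timing, for order of smoothness $n$, is
\begin{equation}\label{eq:cost}
 J=\int_0^T\left\|\frac{d^n}{dt^n}\,\rr(\sigma(t))\right\|^2dt\,.
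\end{equation}
The case $n=3$ is the constrained minimum-jerk model. The timing $\sigma(t)=\Sigma t/T$ is called \emph{uniform}.

Primes and bracketed superscripts stand for derivatives with respect to $\sigma$, and $D=d/d\sigma$. A dot above a letter is a time derivative, and a dot between vectors is their scalar product.

\section*{Methods and Results}

\subsection*{Paths whose optimal timing is uniform}

As in \cite{P}, let $\mathcal{A}_{n,L}$ be the class of paths for which the uniform timing minimizes \eqref{eq:cost} among all timings. Let $\tilde{\mathcal{A}}_{n,L}$ be the class for which it minimizes \eqref{eq:cost} among the timings that satisfy
\begin{equation}\label{eq:bc}
 \dot\sigma=\frac{\Sigma}{T},\qquad \frac{d^k\sigma}{dt^k}=0\quad(2\le k\le n-1)\qquad\text{at } t=0 \text{ and } t=T.
\end{equation}

\begin{prop}\label{main}
Let $\rr$ belong to $\mathcal{A}_{n,L}$ or to $\tilde{\mathcal{A}}_{n,L}$.
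\begin{enumerate}
\item[(a)] If $\rr$ is of class $C^{2n-1}$, then on $[0,\Sigma]$
\begin{equation}\label{eq:first}
 \mu_n:=\|\rr^{(n)}\|^2+2\sum_{i=1}^{n-1}(-1)^i\,\rr^{(n-i)}\cdot\rr^{(n+i)}=\mathrm{const}\,.
\end{equation}
\item[(b)] If $\rr$ is $2n$ times differentiable, then \eqref{eq:first} holds, and on $[0,\Sigma]$
\begin{equation}\label{eq:orth}
 \rr'\cdot\rr^{(2n)}=0\,.
\end{equation}
\end{enumerate}
\end{prop}

Part (b) is Proposition~1 of \cite{P}, where the existence of the derivatives that appear in the equations is understood. The following notes concern the method and scope of the proof in Appendix~\ref{app}.

\begin{enumerate}
\item \textbf{The idea.} Take $T=\Sigma$, and spend the time $dt=(1+\eps h(\sigma))\,d\sigma$ on each element of the path. With $v=1/(1+\eps h)$, the $n$-th time derivative is the operator $(vD)^n$. It need not be expanded, because its variation is the sum of the variations of its $n$ factors. For $h$ vanishing near the ends, the cost turns out to change at the rate $-\int h\mu_n\,d\sigma$. Thus $\mu_n(\sigma)$ is the cost saved per unit of extra time spent at $\sigma$. At an optimum this saving is the same everywhere, since otherwise it would pay to move time from one place to another.

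\item \textbf{No geometric assumption is needed.} The path may cross itself, and $\rr'$ may vanish. The uniform timing is compared only with nearby smooth timings, so local minimality is enough.

\item \textbf{Paths with only $n$ derivatives.} For a path in either class with $\|\rr^{(n)}\|^2$ integrable, the proof remains valid up to and including identity \eqref{eq:weak}. That identity contains no derivative of $\rr$ of order above $n$. It is the weak form of \eqref{eq:first}.
\end{enumerate}

\begin{example}
For the jerk cost, the three factors of $(vD)^3\rr$ contribute $-h\rr'''$, $-(h\rr'')'$ and $-(h\rr')''$. Multiply each by $2\rr'''$ and integrate by parts. The resulting coefficients of $-h$ are $2\|\rr'''\|^2$, $-2\,\rr''\cdot\rr^{(4)}$ and $2\,\rr'\cdot\rr^{(5)}$. The variation of $dt$ adds the coefficient $-\|\rr'''\|^2$. The total is
\[
 \mu_3=\|\rr'''\|^2-2\,\rr''\cdot\rr^{(4)}+2\,\rr'\cdot\rr^{(5)},
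\]
the expression found in \cite{PSDAF}. \hfill$\Box$
\end{example}

\begin{example}\label{ex:rough}
Let $n=1$ and let $\rr$ be any $C^1$ path with $\|\rr'\|=1$. By the Cauchy--Schwarz inequality, $J=\int_0^T\dot\sigma^2\,dt\ge\Sigma^2/T$, with equality for the uniform timing. Hence $\rr\in\mathcal{A}_{1,L}$. A straight segment continued by a tangent circular arc is such a path, and it has no second derivative at the junction. So the differentiability in (b) does not follow from optimality, and (a) covers paths for which \eqref{eq:orth} is not defined everywhere. \hfill$\Box$
\end{example}

\section*{Discussion}

\subsection*{Comparison with earlier derivations}

Polyakov's is the only written proof of the proposition for all $n$ and $L$ that I know of. I keep his choice of $\sigma$ as the independent variable and his passage from \eqref{eq:first} to \eqref{eq:orth} by differentiation. Between these two points his proof takes four steps \cite[Appendices A and B]{P}:
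\begin{enumerate}
\item It expands $d^n\rr/dt^n$ by induction, up to terms containing products of derivatives of the speed.
\item It squares this expansion and inserts it into the Euler--Poisson equation with a Lagrange multiplier.
\item It expands the result by the Leibniz formula and rearranges a double sum.
\item It evaluates the inner sums by an identity in Pascal's triangle, proved by another induction.
\end{enumerate}
Formulae \eqref{eq:product}--\eqref{eq:variation} replace all four steps. The binomial coefficients in \cite{P} come from multiplying out the expressions $D^i(h\rr^{(n-i)})$ before integrating by parts. When these expressions are left intact, there is nothing to cancel.

I know Meirovitch's argument only from the account in \cite{P}. It treats $n=3$, $L=2$ and imposes the path as a constraint on the trajectory. The standard way to carry out such an argument in general is to describe the path locally by $L-1$ independent equations and to invoke the multiplier rule for pointwise constraints. The present proof needs neither the implicit description nor the rule.

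Orthogonality conditions like \eqref{eq:orth} are also known for splines. Pottmann and Hofer showed that the analogues of cubic splines on a surface have fourth derivative normal to the surface, and they treated the quintic case too \cite{PH}. The classical route to such conditions is a tangential variation. In the present problem, with $T=\Sigma$, one would replace $\rr(t)$ by $\rr(t+\eps\varphi(t))$, where $\varphi$ is smooth and vanishes near the ends. For $\rr\in C^{2n}$ the first variation is
\[
 2\int_0^\Sigma\rr^{(n)}\cdot(\varphi\,\rr')^{(n)}\,d\sigma=2(-1)^n\int_0^\Sigma\varphi\;\rr'\cdot\rr^{(2n)}\,d\sigma\,,
\]
and \eqref{eq:orth} follows. I have not seen this written out for Polyakov's proposition. For equation \eqref{eq:orth} alone, on $C^{2n}$ paths, it is at least as short as the proof given here. However, it leaves $\mu_n$ to be found separately, and it puts $\rr^{(2n)}$ under the integral sign. As it stands, it therefore gives neither part (a) nor the weak form, and it does not apply to the path of Example~\ref{ex:rough}. The proof in Appendix~\ref{app} finds $\mu_n$ and shows that it is constant in one computation, using only the derivatives that occur in $\mu_n$.

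\subsection*{Classical background}

The ingredients are old. The quantity $\mu_n$ is Ostrogradsky's energy \cite{O} for the Lagrangian $\|\rr^{(n)}\|^2$. Huh and Sejnowski studied a conserved quantity of this type in motor control \cite{HS}. Varying time as a function of the curve's parameter is a standard way to obtain the du Bois-Reymond condition \cite{C}. Sidi Ammi and Torres use it for general Lagrangians of higher order, working with the coefficients of the chain-rule expansion \cite{ST}. Obtaining an energy by varying the time element is the one-dimensional form of Hilbert's construction of the energy--momentum tensor \cite{H}, and the argument with two bump functions below is du Bois-Reymond's lemma. What this note adds is the observation that the product rule, applied to the unexpanded operator $(vD)^n$, removes the combinatorial part of Polyakov's proof.

\appendix
\numberwithin{equation}{section}

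\section{Derivation of the proposition}\label{app}

\begin{proof}[Proof of (a)]
A change of the time unit multiplies all costs by one positive constant and respects \eqref{eq:bc}. So assume $T=\Sigma$.

Let $h$ be a smooth function on $[0,\Sigma]$ that vanishes near both ends and has zero integral. For small $|\eps|$, the function $t(\sigma)=\sigma+\eps\int_0^\sigma h$ has positive derivative and equals $\sigma$ near both ends. Its inverse is therefore a timing that satisfies \eqref{eq:bc}, and it is uniform when $\eps=0$. For this timing $d/dt=vD$ with $v=1/(1+\eps h)$, so its cost is
\begin{equation}\label{eq:Jeps}
 J(\eps)=\int_0^\Sigma\|(vD)^n\rr\|^2\,(1+\eps h)\,d\sigma\,.
\end{equation}
For a path in either class, $J(\eps)$ is minimal at $\eps=0$. One may differentiate under the integral sign, because $(vD)^n\rr$ is a linear combination of $\rr',\dots,\rr^{(n)}$ with coefficients smooth in $(\eps,\sigma)$.

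At $\eps=0$, each of the $n$ factors $vD$ equals $D$ and has $\eps$-derivative $-hD$. By the product rule,
\begin{equation}\label{eq:product}
 \frac{\partial}{\partial\eps}(vD)^n\rr\,\Big|_{\eps=0}
 =\sum_{i=0}^{n-1}D^i(-hD)D^{n-1-i}\,\rr
 =-\sum_{i=0}^{n-1}D^i\bigl(h\,\rr^{(n-i)}\bigr).
\end{equation}
Hence
\begin{equation}\label{eq:weak}
 0=\frac{dJ}{d\eps}(0)=\int_0^\Sigma\Bigl[h\,\|\rr^{(n)}\|^2-2\sum_{i=0}^{n-1}\rr^{(n)}\cdot D^i\bigl(h\,\rr^{(n-i)}\bigr)\Bigr]d\sigma\,.
\end{equation}
Integrate the $i$-th summand by parts $i$ times. This is allowed since $\rr\in C^{2n-1}$, and there are no boundary terms since $h$ vanishes near the ends. The result is
\begin{equation}\label{eq:variation}
 0=\int_0^\Sigma h\,\Bigl[\|\rr^{(n)}\|^2-2\sum_{i=0}^{n-1}(-1)^i\,\rr^{(n+i)}\cdot\rr^{(n-i)}\Bigr]d\sigma=-\int_0^\Sigma h\,\mu_n\,d\sigma\,.
\end{equation}

Suppose the continuous function $\mu_n$ is not constant. Then it exceeds some number $c$ on one open subinterval of $(0,\Sigma)$ and is less than $c$ on another. Take smooth nonnegative functions $h_1,h_2$ of integral $1$, supported in these two intervals respectively. For $h=h_1-h_2$ we get $\int h\mu_n\,d\sigma>c-c=0$, contradicting \eqref{eq:variation}.
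\end{proof}

\begin{proof}[Proof of (b)]
A $2n$ times differentiable path is of class $C^{2n-1}$, so \eqref{eq:first} holds by (a). Put $a_i=\rr^{(n-i)}\cdot\rr^{(n+i+1)}$ for $0\le i\le n-1$ and differentiate \eqref{eq:first}. The sum telescopes:
\[
 0=\tfrac12\,\mu_n'=a_0+\sum_{i=1}^{n-1}(-1)^i(a_{i-1}+a_i)=(-1)^{n-1}\,\rr'\cdot\rr^{(2n)}.\qedhere
\]
\end{proof}

\end{document}
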